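# ON THE REGULARIZATION OF FREE VARIABLES IN LINEAR PROGRAMMING: SHARP ERROR BOUNDS AND QUADRATIC CONVERGENCE

Claude

*Autonomous unpublished manuscript*

A free variable puts a zero on the diagonal of the scaling matrix of an interior point method. Mészáros replaced these zeros by $\epsilon>0$ and proved that, at a given iterate, the resulting error is of order $\epsilon$ and can be removed by iterative refinement. We determine how the error depends on the barrier parameter $\mu$, and we show that it need not be removed. We work in exact arithmetic, with linear programs that have an optimal solution, independent rows and independent free columns. Near the central path, the primal error of the affine scaling direction is $O(\epsilon\mu^2)$ if the free part of the optimum is unique, and $O(\min\{\epsilon,\mu\})$ otherwise. The dual error is $O(\epsilon\mu)$. These orders are attained. Without uniqueness, refinement can need of the order of $\epsilon/\mu$ steps. Nevertheless, for every fixed $\epsilon>0$, a predictor-corrector method using only unrefined regularized directions drives $\mu$ to zero Q-quadratically from any centered, possibly infeasible, starting point. No nondegeneracy is assumed.

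KEY WORDS: Linear Programming, Interior Point Methods, Regularization, Quadratic Convergence

## 1 INTRODUCTION

Many interior point codes compute their search directions from the normal equations, which require a positive scaling factor for every variable. A free variable has no barrier term, so its factor is zero. Mészáros [9] proposed to use a number $\epsilon>0$ instead. His Theorems 4.2 and 4.3 state that this changes the direction by $O(\epsilon)$ and that iterative refinement recovers the Newton direction. Both concern a single iterate. They leave open what happens as $\mu\to0$, when the other scaling factors tend to zero or to infinity.

Later work studied the whole iteration, often through the proximal point interpretation of regularization [1, 14]. Anjos and Burer [2] gave a global convergence analysis for conic problems, with $\epsilon$ adjusted during the run. Friedlander and Orban [4] proved global convergence of a primal-dual regularized method, assuming bounded directions. Pougkakiotis and Gondzio [12] obtained a polynomial bound by reducing the regularization with $\mu$. Cipolla and Gondzio [3] keep it fixed and prove a linear rate for an outer proximal loop, each step of which calls an interior point method. These papers cover wider problem classes than ours.

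Without regularization, the predictor-corrector method of Mizuno, Todd and Ye [10] converges quadratically even on degenerate linear programs [8, 11, 19]. To our knowledge, no superlinear rate has been proved for an interior point method whose regularization stays fixed. The exact proximal point method is finite on linear programs [13], but each of its steps solves a quadratic program.

We strengthen the theorems of [9] in two ways, for solvable linear programs with independent rows and independent free columns. First, we give sharp error bounds near the central path, with constants independent of $\epsilon$ and $\mu$. They show that the contraction factor of refinement tends to zero if the free part of the optimum is unique, and to one otherwise. Second, we prove that quadratic convergence holds in both cases, for any fixed $\epsilon$ and with no refinement. The main device is a proximity measure that includes the dual residual left by the regularization, and that a full regularized centering step does not increase near the path.

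Section 2 fixes the assumptions and notation. Section 3 describes the regularized direction, and Section 4 bounds its error. Section 5 presents the algorithm and proves our main result, Theorem 5.7. Section 6 discusses its scope.

## 2 THE LINEAR PROGRAM AND ITS INTERIOR POINTS

Let $A\in R^{m\times n}$. Split $\{1,\dots,n\}$ into nonempty sets $F$ (free variables) and $I$ (nonnegative variables), and put $\nu=|I|$. We consider the pair

$$\min\{c^Tx:\ Ax=b,\ x_I\ge0\},\qquad \max\{b^Ty:\ A^Ty+z=c,\ z_I\ge0,\ z_F=0\}.\tag{1}$$

Throughout, **$A$ has full row rank, the columns of $A_F$ are linearly independent, and (1) has an optimal solution.** Norms are Euclidean, and $P$ is the coordinate projector onto $F$.

By the Goldman–Tucker theorem [5], there are an optimal $(x^*,y^*,z^*)$ and a partition $I=B\cup N$ with $x^*_B>0$, $z^*_B=0$, $x^*_N=0$ and $z^*_N>0$. The primal optimal set is $\{x: Ax=b,\ x_B\ge0,\ x_N=0\}$. Define

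$$U=\{u_F:\ Au=0,\ u_N=0\}.$$

Since $x^*_B>0$, the free part of the optimum is unique exactly when $U=\{0\}$. On the null space of $A$, the component of $u_F$ orthogonal to $U$ is linear in $u$ and vanishes when $u_N=0$. Hence there is a constant $C$ with

$$\operatorname{dist}(u_F,U)\le C\|u_N\|\qquad\text{whenever }Au=0.\tag{2}$$

We use two further known results. The first [16, 17] is that

$$\chi=\sup\{\|(AD^{-1}A^T)^{-1}AD^{-1}\|:\ D\text{ positive diagonal}\}<\infty.\tag{3}$$

By transposition,

$$Du\in\operatorname{range}(A^T)\quad\Longrightarrow\quad\|u\|\le\chi\|Au\|.\tag{4}$$

Statement (4) holds for any matrix, with its own constant, since dependent rows can be discarded. The second result is Hoffman's bound [7]. The distance of a point from the solution set of a consistent system of linear equations and inequalities is at most a constant times the norm of its violation. The constant depends only on the coefficient matrix.

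Fix $\mu_0>0$ and a starting point $(x^0,y^0,z^0)$ with $x^0_I>0$, $z^0_I>0$ and $z^0_F=0$. Put $p=Ax^0-b$ and $q=A^Ty^0+z^0-c$. For $0<\mu\le\mu_0$ write $\theta=\mu/\mu_0$. We call $(x,y,z,\mu)$ *admissible* if $x_I>0$, $z_I>0$, $z_F=0$ and

$$Ax=b+\theta p,\qquad A^Ty+z=c+\theta q+r,\qquad r_I=0.\tag{5}$$

The vector $r$ is the residual caused by regularization. It is zero at the starting point. We write $v_i=x_iz_i/\mu$ for $i\in I$.

Unless stated otherwise, $C$ denotes a positive constant that may change from line to line. It may depend on (1), on the starting point and on a neighborhood parameter $\gamma\in(0,1]$, but not on $\epsilon$ or the current point.

The following estimate is standard when $r=0$ [18].

**Lemma 2.1.** *Let the point be admissible with all $v_i\le1/\gamma$. Let $x'$ be primal optimal and put $\bar x=(1-\theta)x'+\theta x^0$. Then*

$$(1-\theta)(x^Tz^*+z^Tx')+\theta(x^Tz^0+z^Tx^0)\le C\mu(1+\|x'\|)+r^T(\bar x-x).\tag{6}$$

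*Proof.* Put $\bar z=(1-\theta)z^*+\theta z^0$. By (5), $A(x-\bar x)=0$ and $z-\bar z-r\in\operatorname{range}(A^T)$. Thus $(x-\bar x)^T(z-\bar z)=r^T(x-\bar x)$, that is,

$$x^T\bar z+z^T\bar x=x^Tz+\bar x^T\bar z+r^T(\bar x-x).$$

The left side is that of (6). Moreover $x^Tz\le\nu\mu/\gamma$, and $(x')^Tz^*=0$ gives $\bar x^T\bar z\le C\theta(1+\|x'\|)$. □

All four inner products on the left of (6) are nonnegative.

## 3 THE REGULARIZED SEARCH DIRECTION

Let $\tilde D$ be diagonal, with $\tilde D_{ii}=z_i/x_i$ on $I$ and zeros on $F$. The scaling matrix of [9] is $D=\tilde D+\epsilon P$. At an admissible point, and for $\sigma\in\{0,1\}$, the regularized direction is defined by $\Delta z_F=0$ and

$$\begin{aligned}
A\Delta x&=-(1-\sigma)\theta p,\\
A^T\Delta y+\Delta z-\epsilon P\Delta x&=-(1-\sigma)\theta q-r,\\
z_i\Delta x_i+x_i\Delta z_i&=\sigma\mu-x_iz_i\qquad(i\in I).
\end{aligned}\tag{7}$$

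We call it the *affine scaling direction* if $\sigma=0$ and the *centering direction* if $\sigma=1$. Setting $\epsilon=0$ gives the usual Newton equations. After $\Delta z$ is eliminated, the regularized and unregularized systems have the same right-hand side $g$, and their matrices are

$$M=\begin{bmatrix}-D&A^T\\A&0\end{bmatrix},\qquad\tilde M=\begin{bmatrix}-\tilde D&A^T\\A&0\end{bmatrix}.$$

Both are nonsingular. Solving (7) costs one Cholesky factorization of $AD^{-1}A^T$.

Put $r'=\epsilon P\Delta x$. A step of length $\alpha$ preserves the equations in (5), with

$$\mu(\alpha)=(1-\alpha(1-\sigma))\mu,\qquad r(\alpha)=(1-\alpha)r+\alpha r'.\tag{8}$$

**Lemma 3.1.** *For every $\epsilon>0$, the affine scaling direction satisfies*

$$\|\Delta x\|\le C\Big(\mu+\sum_{i\in N}x_i/z_i\Big).$$

*Proof.* For $\sigma=0$ we have $z+\Delta z=-\tilde D\Delta x$. The second equation of (7) becomes

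$$D\Delta x=A^T(y+\Delta y)-c.\tag{9}$$

So $u=\Delta x+D^{-1}z^*$ satisfies $Du=A^T(y+\Delta y-y^*)$ and $Au=AD^{-1}z^*-\theta p$. Apply (4), noting that $z^*$ is supported on $N$. □

## 4 THE SIZE OF THE REGULARIZATION ERROR

Let $\tilde w=(\tilde{\Delta x},\tilde{\Delta y})=\tilde M^{-1}g$. The refinement scheme of [9] is

$$w^{-1}=0,\qquad w^j=w^{j-1}+M^{-1}(g-\tilde Mw^{j-1})\quad(j\ge0),$$

so $w^0$ is the regularized solution. Write $w^j-\tilde w=(e^j_x,e^j_y)$ and define

$$s=\inf\{u^T\tilde Du:\ Au=0,\ \|u_F\|=1\},\qquad\tau=\frac{\epsilon}{\epsilon+s}.$$

Here $s>0$ because $A_F$ has independent columns. If the set is empty, then $s=\infty$ and $\tau=0$. Factors of the form $\tau$ are familiar from augmented Lagrangian methods (see, e.g., [6]). We need them with constants that do not depend on the scaling.

**Lemma 4.1.** *There is a positive semidefinite matrix $T$ with $\|T\|=\tau$ such that $(e^j_x)_F=-T^{j+1}\tilde{\Delta x}_F$ for every $g$. For all $j\ge0$,*

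$$\|e^j_x\|\le C\tau^{j+1}\|\tilde{\Delta x}_F\|,\qquad\|e^j_y\|\le C\epsilon\tau^j\|\tilde{\Delta x}_F\|,$$

*where $C$ depends only on $A$ and $F$.*

*Proof.* We have $M(w^j-\tilde w)=(M-\tilde M)(w^{j-1}-\tilde w)$, or

$$-De^j_x+A^Te^j_y=-\epsilon Pe^{j-1}_x,\qquad Ae^j_x=0.\tag{10}$$

Let $\Pi$ be the orthogonal projector onto the null space of $AD^{-1/2}$. Then (10) gives $D^{1/2}e^j_x=\sqrt\epsilon\,\Pi Pe^{j-1}_x$. The rows in $F$ read $(e^j_x)_F=T(e^{j-1}_x)_F$ with $T=\Pi_{FF}$. Since $e_x^{-1}=-\tilde{\Delta x}$, the stated formula follows. Furthermore,

$$\|T\|=\|\Pi P\Pi\|=\sup_{Au=0,\ u\ne0}\frac{\epsilon\|u_F\|^2}{u^T\tilde Du+\epsilon\|u_F\|^2}=\tau.$$

Multiplying the first equation of (10) by $AD^{-1}$ and using (3) gives $\|e^j_y\|\le\chi\epsilon\|(e^{j-1}_x)_F\|$. Finally, $D_{II}(e^j_x)_I\in\operatorname{range}(A_I^T)$ and $A_I(e^j_x)_I=-A_F(e^j_x)_F$. So (4), applied to $A_I$, gives $\|e^j_x\|\le C\|(e^j_x)_F\|$. □

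**Theorem 4.2.** *Let $\epsilon>0$, and consider an admissible point with*

$$\mu\le\mu_0/2,\qquad\gamma\le v_i\le1/\gamma\quad(i\in I),\qquad\|r\|(1+\|x_F\|)\le\mu/\gamma.$$

*The following bounds hold, where the errors are those of the affine scaling direction and $C$ is independent of $\epsilon$, $j$ and the point.*

*(a) If the free part of the optimum is unique, then*

$$\tau\le C\epsilon\mu,\qquad\|e^j_x\|\le C\epsilon\mu^2\,\tau^j.$$

*(b) Otherwise,*

$$\frac{\epsilon}{\epsilon+C\mu}\le\tau\le\frac{\epsilon}{\epsilon+\mu/C},\qquad\|e^j_x\|\le C\min\{\epsilon,\mu\}\,\tau^j.$$

*(c) In both cases, $\|e^j_y\|\le C\epsilon\mu\,\tau^j$.*

*Proof.* With $x'=x^*$, the right side of (6) is at most $C\mu$. Hence $\|x_I\|\le C$, $\|x_N\|\le C\mu$ and $\|z_B\|\le C\mu$. Since $\tilde D_{ii}=v_i\mu/x_i^2=z_i^2/(v_i\mu)$, we obtain

$$\tilde D_{ii}\ge\mu/C\ \ (i\in I),\qquad\tilde D_{ii}\ge1/(C\mu)\ \ (i\in N),\qquad\tilde D_{ii}\le C\mu\ \ (i\in B).$$

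If $U=\{0\}$, then (2) and the second inequality give $s\ge1/(C\mu)$. In any case $Au=0$ implies $\|u_F\|\le C\|u_I\|$, so the first inequality gives $s\ge\mu/C$. If $U\ne\{0\}$, fix $u$ with $Au=0$, $u_N=0$ and $\|u_F\|=1$. The third inequality then gives $s\le C\mu$. This proves the bounds on $\tau$.

Lemma 3.1 gives $\|\Delta x\|\le C\mu$ for every $\epsilon$. Letting $\epsilon\to0$ at the same point yields $\|\tilde{\Delta x}\|\le C\mu$. Now apply Lemma 4.1. □

The orders for $j=0$ are attained on the central paths of two small problems. On the path, the unregularized affine scaling direction is $-\mu\,dx/d\mu$.

For (a) and (c), minimize $x_1\ge0$ subject to $x_1-x_2=0$, with $x_2$ free. Here $s=1/\mu$ and $\tilde{\Delta x}_2=-\mu$. The errors in $\Delta x_2$ and $\Delta y$ have magnitudes $\epsilon\mu^2/(1+\epsilon\mu)$ and $\epsilon\mu/(1+\epsilon\mu)$.

For (b), minimize $x_3$ subject to $x_1-x_4=1$ and $x_2-x_3+x_4=1$, with only $x_4$ free. The path satisfies $x_4=x_3/2$, $x_2=1+x_3/2$ and $x_3=\mu(1+x_3/x_2)$. Hence $\tilde{\Delta x}_4=-\mu/2+O(\mu^2)$, and its error $\tau|\tilde{\Delta x}_4|$ has order exactly $\min\{\epsilon,\mu\}$ for small $\mu$.

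In case (b), choose $g$ so that $\tilde{\Delta x}_F$ is a leading eigenvector of $T$. After $j$ refinements, the relative error in this component is

$$\tau^{j+1}\ge1-(j+1)C\mu/\epsilon.$$

Halving the error therefore takes at least $\epsilon/(2C\mu)$ solves. With $\epsilon$ fixed, a bounded number of refinements cannot recover the Newton direction uniformly as $\mu\to0$.

## 5 CONVERGENCE WITH A FIXED REGULARIZATION

From now on $\epsilon>0$ is fixed and no refinement is used. At an admissible point define

$$\Psi=\sum_{i\in I}\frac{(1-v_i)^2}{v_i},\qquad E=\frac{\|r\|^2}{\epsilon\mu},\qquad\Phi=\Psi+E.$$

The term $\Psi$ is a classical proximity measure [15]. The term $E$ permits a residual of order $\sqrt{\epsilon\mu}$, which is much larger than $\mu$ near the optimum. If $\Phi\le1/16$, then

$$3/4\le v_i\le4/3,\qquad\|r\|\le\sqrt{\epsilon\mu}/4.\tag{11}$$

For a direction (7), put $d_i=\Delta x_i\Delta z_i/\mu$ for $i\in I$.

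**Lemma 5.1.** *Suppose that $\sigma=1$, or that $p=0$ and $q=0$. Let $a=\mu^{-1}\sum_{i\in I}(D_{ii}\Delta x_i^2+\Delta z_i^2/D_{ii})$. Then $\sum_i|d_i|\le a/2$ and*

$$a+\frac{\|r'\|^2}{\epsilon\mu}\le E+\sum_{i\in I}\frac{(\sigma-v_i)^2}{v_i}.$$

*Proof.* The first claim is the arithmetic-geometric mean inequality. Divide the last equation of (7) by $\sqrt{\mu x_iz_i}$, square and sum. This gives

$$a+2\Delta x^T\Delta z/\mu=\sum_{i\in I}(\sigma-v_i)^2/v_i.$$

Under our assumption $A\Delta x=0$ and $A^T\Delta y+\Delta z=r'-r$. As $r'-r$ is supported on $F$,

$$\Delta x^T\Delta z=\frac{(r')^T(r'-r)}{\epsilon}\ge\frac{\|r'\|^2-\|r\|^2}{2\epsilon}.$$

Substitution proves the second claim. □

Let $\varphi(x)=(c+\theta q)^Tx-\mu\sum_{i\in I}\ln x_i$. A superscript $+$ marks values after a full centering step.

**Lemma 5.2.** *If $\Phi\le1/16$, a full centering step leads to an admissible point, and*

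$$|\Delta x_i|\le0.3\,x_i\ \ (i\in I),\qquad\Psi^+\le\tfrac1{992},\qquad\Phi^+\le\Phi,\qquad\varphi(x^+)\le\varphi(x)-\mu E^+.$$

*Proof.* Since $r^+=r'$, Lemma 5.1 gives $a+E^+\le\Phi\le1/16$. By (11), both $(\Delta x_i/x_i)^2$ and $(\Delta z_i/z_i)^2$ are at most $a/v_i\le1/12$. This proves positivity and the first bound.

Next, $v_i^+=1+d_i$ and $\sum_i|d_i|\le a/2\le1/32$. Hence

$$\Psi^+\le\frac{32}{31}\cdot\frac{a^2}{4}\le\frac a{62}\le\frac1{992},$$

and $\Phi^+\le a+E^+\le\Phi$.

Equations (7) give $\nabla\varphi(x)=A^Ty^+-D\Delta x$, so $\nabla\varphi(x)^T\Delta x=-\Delta x^TD\Delta x$. For $t_i=\Delta x_i/x_i$ we have $|t_i|\le0.3$, and therefore

$$\mu\big(t_i-\ln(1+t_i)\big)\le\tfrac34\mu t_i^2\le D_{ii}\Delta x_i^2.$$

Summing yields $\varphi(x^+)-\varphi(x)\le-\epsilon\|\Delta x_F\|^2=-\mu E^+$. □

For the affine scaling direction define

$$h=\|d\|+\frac{\|r'\|^2}{\epsilon\mu},$$

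and let $\bar\alpha\in(0,1]$ solve $256\,h\bar\alpha^2=1-\bar\alpha$.

**Lemma 5.3.** *Let $\Phi\le1/64$. If $h=0$, the full affine scaling step gives a strictly complementary optimal solution. If $h>0$, the step $\bar\alpha$ gives an admissible point with $\Phi\le1/16$, and $1-\bar\alpha\le256h$. If $p=0$ and $q=0$, then $\bar\alpha\ge1/(24\sqrt\nu)$.*

*Proof.* If $h=0$, then $r'=0$, so the full step satisfies the equations in (1). For each $i\in I$, one of $\Delta x_i,\Delta z_i$ vanishes. The corresponding variable stays positive, and by (7) the other becomes zero.

Let $h>0$ and $0\le\alpha\le\bar\alpha$. Put $\kappa=\alpha^2/(1-\alpha)$, so that $\kappa h\le1/256$. With $\mathbf 1$ the vector of ones, (7) and (8) give

$$\Big(v(\alpha)-\mathbf 1,\ \frac{r(\alpha)}{\sqrt{\epsilon\mu(\alpha)}}\Big)=\Big(v-\mathbf 1,\ \frac{\sqrt{1-\alpha}\;r}{\sqrt{\epsilon\mu}}\Big)+\Big(\kappa d,\ \frac{\sqrt\kappa\;r'}{\sqrt{\epsilon\mu}}\Big).$$

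The squared norms of the two terms on the right are at most $4\Phi/3\le1/48$ and $\kappa h\le1/256$. So the left side has norm below $0.21$. Thus $v_i(\alpha)\ge0.79$ on the whole interval, which preserves positivity. Also $\Phi(\alpha)\le0.21^2/0.79<1/16$. The bound $1-\bar\alpha\le256h$ follows from the definition of $\bar\alpha$.

If $p=0$ and $q=0$, Lemma 5.1 gives $h\le1/64+4\nu/3\le2\nu$. Then $\alpha=1/(24\sqrt\nu)$ satisfies $256h\alpha^2\le8/9<1-\alpha$, so $\alpha\le\bar\alpha$. □

The algorithm follows the pattern of [10], with $\Phi$ as the proximity measure.

**Algorithm.** Choose a starting point with $\Psi\le1/64$. For example, take any $y^0$, any $x^0$ with $x^0_I>0$, and $z^0_i=\mu_0/x^0_i$ for $i\in I$. Obtain $(x^{k+1},y^{k+1},z^{k+1},\mu_{k+1})$ from $(x^k,y^k,z^k,\mu_k)$ as follows.

1. *Predictor.* Solve (7) with $\sigma=0$. If $h=0$, take the full step and stop. Otherwise take any step $\alpha\in[\bar\alpha,1)$ that gives an admissible point with $\Phi\le1/16$.
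2. *Correctors.* Take full centering steps, at least one, until $\Phi\le1/64$.

By Lemma 5.3, $\alpha=\bar\alpha$ is always allowed. By Lemma 5.2, all generated points, including the intermediate ones, have $\Phi\le1/16$. Since $1/70+1/992<1/64$,

$$\text{a corrector with }E^+\le1/70\text{ ends the iteration.}\tag{12}$$

The next proof adapts the distance argument for the proximal point method [13].

**Lemma 5.4.** *The free parts of all generated points lie in a bounded set that is independent of $\epsilon$.*

*Proof.* Use (6) with $x'=x^*$, and write its right side as $C_0\mu+r^T(\bar x-x)$. Put $\xi=x_F-r_F/\epsilon$.

If $x^Tz^0\le C_0\mu_0$, then $x_I$ lies in a fixed bounded set. So does $x_F$, by (5) and the independence of the free columns. In this case $\|x_F-\bar x_F\|\le R$ for a constant $R$ independent of $\epsilon$.

Otherwise (6) forces $(x_F-\xi)^T(\bar x_F-x_F)>0$, which implies $\|x_F-\bar x_F\|\le\|\xi-\bar x_F\|$. Thus, at every generated point,

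$$\|x_F-\bar x_F\|\le\max\{R,\|\xi-\bar x_F\|\}.$$

By (8), a step of either kind replaces $\xi$ by $(1-\alpha)\xi+\alpha x_F$, a convex combination of the old vectors. The point $\bar x_F$ moves by $\|x_F^0-x_F^*\|$ times the decrease of $\theta$. Initially $\xi=x_F=\bar x_F$. By induction, both $\|\xi-\bar x_F\|$ and $\|x_F-\bar x_F\|$ are at most $R+(1-\theta)\|x_F^0-x_F^*\|$. □

Let $\varrho$ be the diameter of this set.

**Theorem 5.5.** *For every $\epsilon>0$, at most $6+18\varrho\sqrt{\epsilon/\mu}$ correctors are taken at barrier parameter $\mu$. The algorithm either stops at a strictly complementary optimal solution or generates $\mu_k\to0$. If the starting point is feasible, it reaches $\mu\le t$, for $0<t<\mu_0$, within*

$$O\Big(\sqrt\nu\,\big(1+\ln(\mu_0/t)+\varrho\sqrt{\epsilon/t}\,\big)\Big)$$

*factorizations. The implied constant is absolute.*

*Proof.* Let $x$ be the point reached by a predictor, and let $\hat x$ be reached from it by correctors. By (5),

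$$(c+\theta q)^T(\hat x-x)=(z-r)^T(\hat x-x).$$

The function $z_i\hat x_i-\mu\ln\hat x_i$ is smallest at $\hat x_i=\mu/z_i$. Using also $v_i-1-\ln v_i\le(v_i-1)^2/v_i$, we get

$$\varphi(x)-\varphi(\hat x)\le\mu\sum_{i\in I}(v_i-1-\ln v_i)+\|r\|\varrho\le\frac\mu{16}+\frac\varrho4\sqrt{\epsilon\mu}.$$

By (12) and Lemma 5.2, each corrector that does not end the iteration lowers $\varphi$ by more than $\mu/70$. This proves the first claim.

Suppose that the algorithm does not stop and $\inf_k\mu_k>0$. By (6), (11) and Lemma 5.4, the vectors $x^k$ and $z^k$ are bounded. By (11), their components in $I$ are then bounded away from zero. The solutions of (7), and hence $h$, are therefore bounded. So $\bar\alpha$ is bounded away from zero, which contradicts $\inf_k\mu_k>0$.

For a feasible start, $\mu_{k+1}\le(1-1/(24\sqrt\nu))\mu_k$. At most $1+24\sqrt\nu\ln(\mu_0/t)$ of the $\mu_k$ exceed $t$. The sum of $\mu_k^{-1/2}$ over these is at most $48\sqrt{\nu/t}$. Adding the corrector bounds proves the last claim. □

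For a feasible start, the classical iteration bound thus holds down to $t=\epsilon\varrho^2$. We now show that for small $\mu$ the method is much faster than Theorem 5.5 indicates. **In the rest of this section, constants may also depend on $\epsilon$.**

**Lemma 5.6.** *At every generated point with sufficiently small $\mu$, the following hold.*

*(a) The vectors $x,y,z$ are bounded by $C$, and*

$$\|x_N\|\le C\mu,\qquad z_i\ge1/C\ \ (i\in N),\qquad\|z_B\|\le C(\mu+\|r\|),\qquad x_i\ge\sqrt\mu/C\ \ (i\in B).$$

*There is a primal optimal $x''$ with $\|x''-x\|\le C\mu$.*

*(b) The affine scaling direction satisfies $\|\Delta x\|\le C\mu$ and $h\le C(\mu+\|r\|)$.*

*(c) A full centering step gives $\|r^+\|\le C(\mu+\|z_B^+\|)$.*

*Proof.* (a) Hoffman's bound gives an optimal $x''$ with $\|x''-x\|\le C(\mu+\|x_N\|)$. Apply the bound again, at the origin, to the optimal set with the extra equations that fix the free part at $x''_F$. This gives an optimal $x'$ with $x'_F=x''_F$ and

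$$\|x'\|\le C(1+\|x''_F\|)\le C(1+\|x_N\|),$$

where we used Lemma 5.4. For this $x'$ we have $\|\bar x_F-x_F\|\le C(\mu+\|x_N\|)$. So (6) and (11) yield

$$(1-\theta)x^Tz^*+\theta(x^Tz^0+z^Tx^0)\le C\mu+C\sqrt\mu\,\|x_N\|.$$

Since $x^Tz^*\ge\|x_N\|/C$, the last term can be absorbed on the left when $\mu$ is small. Hence $\|x_N\|\le C\mu$, and the right side is at most $C\mu$. This bounds $x_I$ and $z$, and then $y$ by (5).

Using (6) once more, now with $x'=x^*$, gives $\|z_B\|\le C(\mu+\|r\|)\le C\sqrt\mu$. The two lower bounds follow from $x_iz_i\ge3\mu/4$.

(b) Lemma 3.1 and (a) give $\|\Delta x\|\le C\mu$. From (9) and (5),

$$AD^{-1}A^T\Delta y=AD^{-1}(z-\theta q-r)-\theta p.$$

Because $D^{-1}z=x-Px$, we have $AD^{-1}z-\theta p=b-APx=A(x''-Px)$. With $f=D(x''-Px)$, it follows that

$$\Delta y=(AD^{-1}A^T)^{-1}AD^{-1}(f-\theta q-r).$$

Here $f_N=0$ and $\|f_F\|=\epsilon\|x''_F-x_F\|\le C\mu$. For $i\in B$ we have $|x''_i-x_i|\le C\mu\le x_i$, so $0\le f_i=z_ix''_i/x_i\le2z_i$. By (3) and (a), $\|\Delta y\|\le C(\mu+\|r\|)$. The second equation of (7) gives the same bound for $\Delta z$. Therefore

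$$h\le\frac{\|\Delta x\|\,\|\Delta z\|+\epsilon\|\Delta x_F\|^2}{\mu}\le C(\mu+\|r\|).$$

(c) We split $r_F^+=\epsilon\Delta x_F$ along $U$ and its orthogonal complement. Since $A\Delta x=0$ and $\|\Delta x_N\|\le0.3\|x_N\|$, inequality (2) bounds the component orthogonal to $U$ by $C\mu$.

Every unit vector in $U$ equals $u_F$ for some $u$ with $Au=0$, $u_N=0$ and $\|u\|\le C$. For such a vector, $c^Tu=(z^*)^Tu=0$. Multiplying the dual equation in (5), at the new point, by $u$ gives

$$(r_F^+)^Tu_F=(z_B^+)^Tu_B-\theta q^Tu.$$

So the component in $U$ has norm at most $C(\|z_B^+\|+\mu)$. □

**Theorem 5.7.** *Let (1) satisfy the assumptions of Section 2. Fix any $\epsilon>0$ and any starting point with $\Psi\le1/64$. Either the algorithm stops at a strictly complementary optimal solution, or $\mu_k\to0$ and there are $K$ and $\Gamma$ such that every iteration $k>K$ uses exactly one corrector and satisfies*

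$$\mu_{k+1}\le\Gamma\mu_k^2,$$

$$\|Ax^k-b\|+\|A^Ty^k+z^k-c\|+(x^k)^Tz^k\le\Gamma\mu_k.$$

*In the latter case the iterates are bounded, $x_F^k$ converges, and every accumulation point is a strictly complementary optimal solution.*

*Proof.* Suppose that the algorithm does not stop. By Theorem 5.5, $\mu_k\to0$. We choose $K$ with $\mu_K$ sufficiently small. The constants $C$ below do not depend on $K$.

*Step 1: order $3/2$.* For $k\ge K$, Lemmas 5.3 and 5.6(b) give

$$\mu_{k+1}\le256h\mu_k\le C\mu_k(\mu_k+\|r^k\|).\tag{13}$$

By (11), this implies $\mu_{k+1}\le C\mu_k^{3/2}\le\mu_k/2$.

*Step 2: one corrector suffices.* For $i\in B$ we have $x_i^k\ge\sqrt{\mu_k}/C$, while the predictor changes $x_i$ by at most $C\mu_k$. So it leaves $x_i\ge x_i^k/2$. After the first corrector, $x_i^+\ge x_i^k/3$ by Lemma 5.2. Hence (11) gives $\|z_B^+\|\le C\mu_{k+1}/\sqrt{\mu_k}$. By Lemma 5.6(c),

$$E^+=\frac{\|r^+\|^2}{\epsilon\mu_{k+1}}\le C\frac{\mu_{k+1}}{\mu_k}\le C\sqrt{\mu_k}\le\frac1{70}.$$

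By (12), the iteration ends.

*Step 3: the free variables hardly move.* In iteration $k\ge K$, the predictor moves $x_F$ by at most $C\mu_k$. The corrector moves it by $\|r^{k+1}\|/\epsilon\le C\sqrt{\mu_{k+1}}\le C\mu_k^{3/4}$. These bounds are summable. Thus $x_F^k$ converges, and

$$\|x_F^k-x_F^K\|\le C\mu_K^{3/4}\qquad(k\ge K).\tag{14}$$

*Step 4: order two.* Let $x''$ be the optimal solution that Lemma 5.6(a) gives for the iterate $K$. Then

$$\|x''\|\le C,\qquad\|x''-x^K\|\le C\mu_K,\qquad x''_i\ge\sqrt{\mu_K}/C\ \ (i\in B).$$

Apply (6) at an iterate $k>K$, with $x'=x''$. By (14), $\|\bar x_F-x_F^k\|\le C\mu_K^{3/4}$. The iterate was produced by a corrector, so Lemma 5.6(c) bounds $r^k$. We obtain

$$\sqrt{\mu_K}\,\|z_B^k\|\le C\mu_k+C\mu_K^{3/4}\big(\mu_k+\|z_B^k\|\big).$$

For small $\mu_K$, the last multiple of $\|z_B^k\|$ is at most half of the left side. Absorbing it, and using Lemma 5.6(c) again, gives

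$$\|z_B^k\|+\|r^k\|\le C\mu_K^{-1/2}\mu_k\qquad(k>K).\tag{15}$$

Now (13) yields $\mu_{k+1}\le\Gamma\mu_k^2$ with $\Gamma=C\mu_K^{-1/2}$. After enlarging $\Gamma$, the bound on the residuals and on complementarity follows from (5), (11) and (15).

The iterates are bounded by Lemma 5.6(a), so every accumulation point is optimal. The components of $z_N^k$ are bounded away from zero by the same lemma. Those of $x_B^k$ are bounded away from zero by (11) and (15). This proves strict complementarity. □

For a given problem, starting point and $\epsilon$, accuracy $t$ is therefore reached in $O(\log\log(1/t))$ factorizations as $t\to0$.

By (15), the late iterates satisfy the hypotheses of Theorem 4.2 for some $\gamma$. If the free part of the optimum is not unique, then $\tau\to1$ along them. The method is quadratically convergent even though its matrix $M$ ceases to be a useful approximation of $\tilde M$ for refinement.

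## 6 CONCLUDING REMARKS

The $O(\epsilon)$ estimate of [9] contains two different behaviors. If the free part of the optimum is unique, the regularized solution becomes accurate by itself near the optimum. If it is not unique, regularization suppresses the motion of the free variables along the optimal face, and refinement restores that motion only slowly. Theorem 5.7 shows that the motion is unnecessary for quadratic convergence.

The results of Section 5 also cover adding $\epsilon$ to the scaling factors of nonnegative variables. To regularize $x_i\ge0$, transfer its column and cost to a new free variable $\hat x_i$, and add the equation $\hat x_i-x_i=0$. Start with $\hat x_i^0=x_i^0$, and with the new multiplier equal to $z_i^0$. The assumptions of Section 2 are preserved. Eliminating the new unknowns from (7) gives the original system with $D_{ii}=z_i/x_i+\epsilon$. Different fixed values of $\epsilon$ for different free variables are obtained by scaling their columns.

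The analysis assumes exact arithmetic, and we report no computational experiments. The constants $K$ and $\Gamma$ depend on the problem, the starting point and $\epsilon$, and we do not claim a polynomial iteration bound for arbitrary fixed $\epsilon$. Quadratic objectives, conic constraints and simultaneous dual regularization are not covered.
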